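\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,hyperref}
\newcommand{\rset}{\mathbb R}
\newcommand{\e}{\mathcal E}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\sd}{\mathsf{sd}}
\newcommand{\osc}{\mathsf{osc}}
\newcommand{\ub}{\underline\beta}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title[Cyclical MCMC without reversibility or boundedness]{On cyclical MCMC sampling without reversibility or boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{MCMC, Tempering, Nonhomogeneous Markov chains, Spectral gap}
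\maketitle

\begin{abstract}
Cyclical MCMC follows a periodic sequence of tempered distributions and returns one draw per cycle. \cite{wang} analyzed it for reversible, fast mixing kernels when consecutive densities have bounded ratios. We remove both reversibility and boundedness, and obtain an error bound governed by the standard deviation of the energy instead of its oscillation. We then show that the bound is sharp. For log-concave targets in dimension $p$ and kernels with gap $\gamma$, the cycle length that guarantees $k$ accurate draws is of exact order $\gamma^{-1}(\sqrt{p\log k}+\log k)$, once $k$ exceeds a polynomial in $p$ and $1/\gamma$. We also find the exact threshold at which spectral gaps guarantee stability over infinitely many cycles. No unbounded energy meets this threshold. For unbounded energies with regular tails, the number of cycles for which accuracy is guaranteed is exponential in the cycle length, and we compute the exponent.
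\end{abstract}

\section{INTRODUCTION}
Tempering is a standard way of helping a Markov chain Monte Carlo (MCMC) sampler to move between the modes of its target. The cyclical scheme of \cite{zhang} is one of its cheapest forms. The temperature rises and falls on a fixed periodic schedule, and nothing corrects for these changes. The draws are therefore biased, and one would like to bound the bias using only the mixing rates of the individual kernels.

\cite{wang} gave such an analysis. Their main theorem assumes that the kernels are reversible and that the ratio of consecutive tempered densities is bounded. The second condition excludes even a Gaussian target. In their Remark 3 they pose the removal of the two assumptions as open problems.

We remove both. For the cosine schedule, cycle length $L$ and gap $\gamma$, we bound the total variation error by a multiple of $\sigma/(\gamma L)^2$ plus an exponentially small amount per cycle, where $\sigma$ bounds the standard deviation of the energy $\e$. The argument of \cite{wang} gives $\sqrt{\osc(\e)}/(\gamma L)$, for $\gamma L$ larger than a multiple of the oscillation $\osc(\e)$. We also prove matching lower bounds. In particular, the small errors can really accumulate: for every unbounded energy and every $L$, there are reversible kernels with any prescribed gaps for which the law of the draws becomes singular to the target.

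The closest result that we know is Theorem 4 of \cite{costa}, for reversible chains on a finite space. It sharpens the $L^2$ recursion used by \cite{wang}, and both are related to the singular value method of \cite{sz}. That theorem pays a norm comparison constant at every step. On a continuous space this constant is the square root of the supremum of the density ratio, so it is infinite for unbounded energies. Other results allow unbounded energies but need more structure: common drift and minorization conditions (\cite{dmr}), Langevin dynamics with convexity or a log-Sobolev inequality (\cite{arw,xin}), or a long run of a single kernel at each temperature (\cite{lv}, where $\sqrt p$ already governs the number of temperatures). The action bounds of \cite{gtc} and \cite{he} need no gap at all, and complement ours. They concern diffusions and finite reversible chains, and give a total variation error of order $L^{-1/2}$ for one cycle.

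Section \ref{sec:motiv} gives the motivation and Section \ref{sec:algo} describes the sampler. The results are stated in Section \ref{sec:theory}. They are proved in Sections \ref{sec:pf:upper}--\ref{sec:pf:exp} and in the appendix.

\section{MOTIVATION: UNBOUNDED ENERGIES}\label{sec:motiv}
In Bayesian inference the energy is the negative log-posterior. It is unbounded for every posterior with a positive density on $\rset^p$. Even on a bounded parameter space its oscillation can be much larger than its typical fluctuations. If the $p$ coordinates are independent and identically distributed, the first grows like $p$ and the second like $\sqrt p$.

Posterior expectations are estimated by averaging over the first $k$ draws. For a function bounded by one, the bias of this average is at most the largest total variation error among these draws. So there are two things to determine: the size of the error, and the number of cycles during which it stays small.

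\section{CYCLICAL MCMC SAMPLING}\label{sec:algo}
Let $\Theta\subseteq\rset^p$ have positive Lebesgue measure and let $\e:\Theta\to\rset$ be measurable. Put $Z(b)=\int_\Theta e^{-b\e(\theta)}\mathrm d\theta$ and $\psi=\log Z$. When $Z(b)<\infty$, let $\pi_b$ be the probability measure with density $e^{-b\e}/Z(b)$. The target is $\Pi=\pi_1$. A measure and its density are denoted by the same symbol.

The schedule $\beta:\rset\to[0,1]$ is Lipschitz and $1$-periodic, with $\beta(0)=1$. It is nonincreasing on $[0,1/2]$ and nondecreasing on $[1/2,1]$. We assume that $\ub\eqdef\beta(1/2)<1$ and that $Z$ is finite on $[\ub,1]$. We fix $B\ge1$ and an integer $m\ge1$ with
\begin{equation}\label{eq:flat}
|\dot\beta(t)|\le B(1-t)^{m-1}\quad\text{for almost every }t\in[0,1].
\end{equation}
One can always take $m=1$. The cosine schedule $\beta(t)=1-(1-\ub)\sin^2(\pi t)$ allows $m=2$ and $B=2\pi^2$.

Throughout, the cycle length $L\ge2$ is even. Set $\beta_j=\beta(j/L)$ and $\Pi_j=\pi_{\beta_j}$. Let $M_j=M_{j+L}$, $j\ge1$, be Markov kernels with $\Pi_jM_j=\Pi_j$.

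\begin{algorithm}[Cyclical MCMC]
Start from $\theta^{(0)}\sim\nu^{(0)}$. At step $j\ge1$, generate $\theta^{(j)}$ from $M_j(\theta^{(j-1)},\cdot)$. Output $\theta^{(L)},\theta^{(2L)},\ldots$
\end{algorithm}

We write $\nu^{(n)}=\nu^{(0)}M_1\cdots M_n$ and $\|\mu\|_\tv=\sup_{|f|\le1}|\mu(f)|$. Mutually singular probability measures are thus at distance $2$.

\subsection{A toy example}\label{sec:toy}
Fix $\rho\in(0,1)$ and consider the reversible kernels
\begin{equation}\label{eq:lazy}
M_j(\theta,A)=\rho\,\mathbf 1_A(\theta)+(1-\rho)\Pi_j(A).
\end{equation}
By induction,
\begin{equation}\label{eq:lazylaw}
\nu^{(n)}-\Pi=\rho^n(\nu^{(0)}-\Pi)+(1-\rho)\sum_{\ell=0}^{n-1}\rho^\ell(\Pi_{n-\ell}-\Pi).
\end{equation}
Take $\Theta=[0,1]$, $\e(\theta)=\theta$ and $\nu^{(0)}=\Pi$. Since $b\mapsto\pi_b(\e)$ is strictly decreasing, $\nu^{(kL)}(\e)>\Pi(\e)$ for all $k\ge1$. Any valid error bound must therefore contain a bias term.

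Theorem 7 of \cite{wang} is printed as $\|\nu^{(kL)}-\Pi\|_\tv^2\le\Var_\Pi(f_0)\Lambda_L^k$, where $f_0=\mathrm d\nu^{(0)}/\mathrm d\Pi$. The example contradicts this form, as $f_0=1$. In their notation, their proof establishes
\begin{equation}\label{eq:wang}
\|\nu^{(kL)}-\Pi\|_\tv^2\le\Var_\Pi(f_0)\varpi^k+\Lambda_L\sum_{l=0}^{k-1}\varpi^l,\qquad\varpi=\prod_{j=1}^L(1-\lambda_j+\alpha_j).
\end{equation}
Here $\lambda_j$ is a spectral gap, $\alpha_j\le\|\Pi_{j-1}/\Pi_j-1\|_\infty$, and $\Lambda_L=\sum_{i=1}^L\alpha_i\prod_{j=i+1}^L(1-\lambda_j+\alpha_j)$. All our comparisons are with (\ref{eq:wang}).

\section{THEORETICAL RESULTS}\label{sec:theory}
We first bound the error after a given number of cycles. We then determine what spectral information can guarantee in long runs.

\subsection{The fast mixing regime}
Let $\sd_j(f)$ be the standard deviation of $f$ under $\Pi_j$. For $j\ge1$ define
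\[
\rho_j\eqdef\sup\{\sd_j(M_jf):\ \sd_j(f)\le1\},\qquad w_j\eqdef\frac{\Pi_{j-1}}{\Pi_j},\qquad\chi_j\eqdef\sd_j(w_j).
\]
If $M_j$ is reversible, $1-\rho_j$ is its absolute spectral gap. In general $1-\rho_j^2$ is the spectral gap of $M_j^*M_j$. In all upper bounds we assume that $\nu^{(0)}=f_0\Pi$ with $\chi_0\eqdef\sd_0(f_0)<\infty$, and we set $\rho_0=1$.

\begin{assumption}\label{H1}
There are $\kappa\ge1$ and $d_j\in(0,1]$ such that $\Pi_{j-1}(w_j^{1/d_j})\le\kappa$ for all $j\ge1$.
\end{assumption}

This holds with $d_j=1$ as soon as $\chi_1,\ldots,\chi_L$ are finite. One should think of $d_j$ as the typical size of $\log w_j$. For $0\le i\le j$ let
\[
\tau_{i,j}\eqdef\prod_{l=i+1}^j\frac1{1+d_l},\qquad\tau_{i,i}=1.
\]
Our main bound is the following.

\begin{theorem}\label{thm:main}
Assume H\ref{H1}. For all $n\ge1$,
\[
\|\nu^{(n)}-\Pi_n\|_\tv\le\sum_{i=0}^n\chi_i\,(\sqrt2\,\kappa)^{1-\tau_{i,n}}\prod_{j=i}^n\rho_j^{\tau_{i,j}}.
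\]
\end{theorem}
\begin{proof}See Section \ref{sec:pf:upper}.\end{proof}

\begin{remark}
The proof uses neither periodicity nor the form of the densities $\Pi_j$. A change of measure costs a small fraction of all later contraction, in place of a factor $\|w_j\|_\infty^{1/2}$. If the $\Pi_j$ are all equal, letting $d_j\to0$ recovers the classical bound $\chi_0\prod_j\rho_j$.
\end{remark}

To make the bound explicit we control the variance of the energy.

\begin{assumption}\label{H2}
There are $\sigma>0$ and $\omega\in(0,1]$ such that $Z(b)<\infty$ and $\Var_{\pi_b}(\e)\le\sigma^2$ for all $b\in[\ub-\omega,1+\omega]$.
\end{assumption}

\begin{remark}\label{rem:H2}
Such constants exist whenever $Z$ is finite on a neighborhood of $[\ub,1]$. If $\osc(\e)\eqdef\operatorname{ess\,sup}\e-\operatorname{ess\,inf}\e$ is finite, then $\omega=1$ and any $\sigma\geq\osc(\e)/2$ will do. Every log-concave density $f$ on $\rset^p$ satisfies $\Var_f(\log f)\le p$ (see \cite{fmw}). Hence for log-concave $\Pi$ and $\ub>0$ one can take $\omega=\ub/2$ and $\sigma=2\sqrt p/\ub$.
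\end{remark}

\begin{theorem}\label{thm:explicit}
Assume H\ref{H2}, and let $\rho_j\le e^{-\gamma}$ for all $j\ge1$, where $\gamma\in(0,1]$. Suppose that
\[
\Gamma\eqdef\min\left\{\frac{\omega\gamma L}B,\ \frac{(\gamma L)^2}{2\sigma^2B^2}\right\}\ge1.
\]
Then for all $k\ge1$, with $C_m=2\cdot5^m(m-1)!$,
\begin{equation}\label{eq:explicit}
\|\nu^{(kL)}-\Pi\|_\tv\le\frac{C_m\sigma B}{(\gamma L)^m}+\big(\sqrt2\,\chi_0+4k\sigma\big)e^{-\Gamma/4}.
\end{equation}
\end{theorem}
\begin{proof}See Section \ref{sec:pf:upper}.\end{proof}

\begin{remark}
With Proposition 4 of \cite{wang}, the bound (\ref{eq:wang}) gives a bias of order $\sqrt{\osc(\e)}\,(\gamma L)^{-m/2}$ when $\gamma L\gtrsim\osc(\e)$. In the same range, the recursion of \cite{costa} improves this to $\sigma(\gamma L)^{-m}$. Theorem \ref{thm:explicit} gives the latter order as soon as $\gamma L$ exceeds $1+\sigma$ by a logarithmic factor, whether or not $\osc(\e)$ is finite. For a product target on $[0,1]^p$, this replaces $p$ by $\sqrt p$ in the required cycle length, up to logarithms. The benefit of a schedule that is flat at its end is familiar in adiabatic theory (\cite{cvl}).
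\end{remark}

The first term of (\ref{eq:explicit}) has the right order, and Theorem \ref{thm:main} even gives the best constant.

\begin{proposition}\label{prop:const}
Assume H\ref{H2}, and suppose that $1-\beta(t)\sim a(1-t)^m$ as $t\uparrow1$, with $a>0$. Fix $k\ge1$, $\nu^{(0)}$ and $\rho\in(0,1)$, and put $c_*=a(1-\rho)\sum_{\ell\ge1}\ell^m\rho^\ell$. For any kernels with $\rho_j\le\rho$ for $j\ge1$,
\[
\limsup_{L\to\infty}L^m\|\nu^{(kL)}-\Pi\|_\tv\le c_*\sqrt{\Var_\Pi(\e)}.
\]
For the kernels (\ref{eq:lazy}), the limit exists and equals $c_*\,\Pi(|\e-\Pi(\e)|)$. The two values agree when $\e$ takes two values with equal probability under $\Pi$.
\end{proposition}
\begin{proof}See Appendix \ref{app:const}.\end{proof}

\subsection{The long run regime}
The second term of (\ref{eq:explicit}) grows with $k$. The next result shows when such growth is unavoidable. It holds for every target and every schedule.

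\begin{theorem}\label{thm:threshold}
Let $\bar\rho_1,\ldots,\bar\rho_L\in(0,1)$, and set
\[
V\eqdef e^{(1-\ub)\osc(\e)/2}\in[1,\infty],\qquad R\eqdef V\prod_{j=1}^L\bar\rho_j.
\]
\begin{enumerate}[(a)]
\item If $R<1$, then for any kernels with $\rho_j\le\bar\rho_j$ there is a probability measure $\Pi_\infty$, not depending on $\nu^{(0)}$, such that
\[
\|\nu^{(kL)}-\Pi_\infty\|_\tv\le\Big(\chi_0+\frac V{1-R}\Big)R^k,\qquad k\ge1.
\]
\item If $R>1$, there are reversible kernels with $\rho_j\le\bar\rho_j$ such that, for every initial distribution, $\|\nu^{(kL)}-\Pi\|_\tv\to2$ as $k\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:pf:lower}.\end{proof}

\begin{remark}
Part (a) is the usual $L^2$ argument. For a fixed bounded energy it shows that Proposition \ref{prop:const} holds uniformly in $k$. The new statement is (b). With $\bar\rho_j=e^{-\gamma}$, the threshold is $2\gamma L=(1-\ub)\osc(\e)$. In particular, for an unbounded energy, no nontrivial bound that is uniform in $k$ can be deduced from such bounds on the gaps. Transient chains built from ergodic kernels are known in adaptive MCMC (\cite{lrr}). Here the target, the schedule and the gaps are all prescribed.
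\end{remark}

The exponent $\Gamma$ in Theorem \ref{thm:explicit} has the right order jointly in the dimension, the gap and the cycle length.

\begin{theorem}\label{thm:gauss}
Let $\ub>0$ and $\Pi=\mathbf N(0,I_p)$. There is a constant $C$, depending only on $\ub$, with the following property. For all $p$, $L$ and $\gamma\in(0,1]$, there are reversible kernels with $\rho_j\le e^{-\gamma}$ such that $\|\nu^{(kL)}-\Pi\|_\tv\ge1$ for every initial distribution and every
\[
k\ge C\gamma^{-3}\exp\big(C\min\{\gamma L,\ (\gamma L)^2/p\}\big).
\]
\end{theorem}
\begin{proof}See Section \ref{sec:pf:lower}.\end{proof}

Fix $\epsilon\in(0,1)$ and a schedule with $\ub>0$. Call $L$ \emph{adequate} for $(p,\gamma,k)$ if $\max_{l\le k}\|\nu^{(lL)}-\Pi\|_\tv\le\epsilon$ for every log-concave target in dimension $p$ and all kernels with $\rho_j\le e^{-\gamma}$, when $\nu^{(0)}=\Pi$.

\begin{corollary}
There are $c_1,C_1>0$, depending only on $\epsilon$ and the schedule, such that the following holds. Let $\gamma\in(0,1]$, $k\ge C_1\max(p,\gamma^{-6})$, and
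\[
L_*=\frac{\sqrt{p\log k}+\log k}\gamma.
\]
Then every $L\ge C_1L_*$ is adequate, and no $L\le c_1L_*$ is adequate.
\end{corollary}
\begin{proof}
Let $L\ge C_1L_*$ and use Remark \ref{rem:H2}. The first term of (\ref{eq:explicit}) is $O(1/C_1)$, we have $k\sigma=O(k^{3/2})$, and $\Gamma$ is at least a constant times $C_1\log k$. So $L$ is adequate if $C_1$ is large. Conversely, take $C_1\ge C^2$, so that $C\gamma^{-3}\le\sqrt k$. By Theorem \ref{thm:gauss}, an adequate $L$ satisfies $\log k\le2C\min\{\gamma L,(\gamma L)^2/p\}$.
\end{proof}

For a fixed target with regular tails we can find the exponent exactly, and allow the gap to vary along the cycle.

\begin{assumption}\label{H3}
The energy is bounded below, and for some real $b_*<\ub$,
\[
\lim_{t\to\infty}t^{-1}\log\Pi(\e>t)=-(1-b_*).
\]
\end{assumption}

For example, when $\ub>0$, finite Gaussian mixtures satisfy H\ref{H3} with $b_*=0$. Let $r:\rset\to(0,\infty)$ be continuous and $1$-periodic. For $u\in[0,1]$ and $b<\ub$ define
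\[
\phi(u)\eqdef2\min(u,1-u),\qquad G_b(t)\eqdef\int_0^t\frac{\max(\dot\beta(v),0)}{\beta(v)-b}\,\mathrm dv,
\]
\begin{equation}\label{eq:I}
I(b,r)\eqdef\min_{0\le s\le1}\int_s^\infty r(t)\,\phi\big(e^{G_b(s)-G_b(t)}\big)\,\mathrm dt.
\end{equation}
Since $G_b(t+1)=G_b(t)+G_b(1)$ and $G_b(1)>0$, the integrand decays exponentially. Hence $0<I(b,r)<\infty$, and $I$ is continuous in $b$ and under uniform changes of $r$.

\begin{theorem}\label{thm:exponent}
Assume H\ref{H3}. Let $I=I(b_*,r)$ and $\zeta>0$. For all sufficiently large $L$ the following statements hold.
\begin{enumerate}[(a)]
\item For any kernels with $\rho_j\le e^{-r(j/L)}$ and all $k\ge1$,
\[
\|\nu^{(kL)}-\Pi\|_\tv\le C(1+\chi_0)L^{-m}+ke^{-(I-\zeta)L},
\]
where $C$ depends only on $\e$, $r$, $\zeta$ and the schedule.
\item There are reversible kernels with $\rho_j\le e^{-r(j/L)}$ such that, for every initial distribution and all $k\ge e^{(I+\zeta)L}$,
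\[
\|\nu^{(kL)}-\Pi\|_\tv\ge2-\zeta.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:pf:exp}.\end{proof}

\section{CONCLUDING REMARKS}
With fast mixing kernels, cyclical MCMC is accurate once the cycle is long compared with the standard deviation of the energy divided by the gap. Reversibility does not affect the worst-case orders, threshold or exponent: the upper bounds do not use it, and all the lower bounds are attained by reversible kernels. Boundedness matters only in very long runs. Under H\ref{H3}, the gaps guarantee accuracy for $e^{IL+o(L)}$ cycles and no longer.

The kernels that fail in long runs are built for the purpose. They show the limit of what can be deduced from spectral gaps, and we do not claim that standard Metropolis samplers behave in this way. The critical case $R=1$ of Theorem \ref{thm:threshold} remains open. We have not treated kernels that are only approximately invariant, nor the slow mixing regime that \cite{wang} also consider.

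\section{Proof of Theorems \ref{thm:main} and \ref{thm:explicit}}\label{sec:pf:upper}
We measure test functions in $L^q$ seminorms whose exponent changes with time. Moving exponents are familiar from hypercontractivity, and $L^q$ estimates for annealing go back at least to \cite{hs}. The passage from an $L^2$ gap to $L^q$ decay by interpolation goes back to \cite{rosenblatt}; see also \cite{cpr}. In its usual form it loses a constant factor, which we cannot afford at every step. We avoid this loss by working on the product space.

For bounded $f$ and $u\in(0,1)$ let
\[
|f|_{u,j}\eqdef\left(\iint|f(x)-f(y)|^{1/u}\,\Pi_j(\mathrm dx)\Pi_j(\mathrm dy)\right)^u.
\]
Note that $|f|_{1/2,j}=\sqrt2\,\sd_j(f)$.

\begin{lemma}\label{lem:norms}
For $j\ge1$ we have $|M_jf|_{u,j}\le\rho_j^{\phi(u)}|f|_{u,j}$. Under H\ref{H1}, with $u'=u/(1+d_j)$, we also have $|f|_{u,j-1}\le\kappa^{2(u-u')}|f|_{u',j}$.
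\end{lemma}
\begin{proof}
On complex functions of two variables let $\mathcal AF(x,y)=\frac12(F(x,y)-F(y,x))$ and $\mathcal T=(M_j\otimes M_j)\mathcal A$. Both factors are contractions of $L^q(\Pi_j\otimes\Pi_j)$ for $1\le q\le\infty$.

The operator $M_j$ preserves both summands of the orthogonal decomposition $L^2(\Pi_j)=\mathbb C\oplus L^2_0(\Pi_j)$, and has norm $\rho_j$ on the second. So $M_j\otimes M_j$ is block diagonal, and its three blocks orthogonal to the constants have norms $\rho_j$, $\rho_j$ and $\rho_j^2$. Since $\mathcal AF$ has mean zero, $\mathcal T$ has norm at most $\rho_j$ on $L^2$. Apply the Riesz--Thorin theorem between $L^2$ and $L^\infty$ if $u\le1/2$, and between $L^2$ and $L^1$ otherwise. It shows that $\mathcal T$ has norm at most $\rho_j^{\phi(u)}$ on $L^{1/u}$. For $F(x,y)=f(x)-f(y)$ we have $\mathcal TF(x,y)=M_jf(x)-M_jf(y)$, which proves the first claim.

For the same $F$, H\"older's inequality gives
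\[
\iint|F(x,y)|^{1/u}w_j(x)w_j(y)\,\Pi_j(\mathrm dx)\Pi_j(\mathrm dy)\le|f|_{u',j}^{1/u}\;\Pi_j\big(w_j^{1+1/d_j}\big)^{2d_j/(1+d_j)}.
\]
The last expectation equals $\Pi_{j-1}(w_j^{1/d_j})\le\kappa$. Raising both sides to the power $u$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $|f|\le1$. Put $g_n=f$ and $g_{j-1}=M_jg_j$. Since $\Pi_i(g_i)=\Pi_i(g_{i-1})$,
\begin{equation}\label{eq:tele}
\nu^{(n)}(f)-\Pi_n(f)=\sum_{i=0}^nT_i,
\end{equation}
where $T_0=(\nu^{(0)}-\Pi_0)(g_0)$ and $T_i=(\Pi_{i-1}-\Pi_i)(M_ig_i)$ for $i\ge1$. By the Cauchy--Schwarz inequality, $|T_i|\le\chi_i\rho_i\,\sd_i(g_i)$ for all $i\ge0$.

For $i<j\le n$, the two parts of Lemma \ref{lem:norms} give
\[
|g_{j-1}|_{u\tau_{i,j-1},\,j-1}\le\kappa^{2u(\tau_{i,j-1}-\tau_{i,j})}\rho_j^{\phi(u\tau_{i,j})}|g_j|_{u\tau_{i,j},\,j}.
\]
The exponents of $\kappa$ telescope, so
\begin{equation}\label{eq:chain}
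|g_i|_{u,i}\le\kappa^{2u(1-\tau_{i,n})}\,|f|_{u\tau_{i,n},\,n}\prod_{j=i+1}^n\rho_j^{\phi(u\tau_{i,j})}.
\end{equation}
For $v\le1/2$ we have $|f|_{v,n}^{1/v}\le2^{1/v-2}\cdot2\,\sd_n(f)^2$, hence $|f|_{v,n}\le2^{1-v}$. Taking $u=1/2$ in (\ref{eq:chain}), we obtain
\begin{equation}\label{eq:term}
|T_i|\le\chi_i(\sqrt2\,\kappa)^{1-\tau_{i,n}}\prod_{j=i}^n\rho_j^{\tau_{i,j}}.
\end{equation}
Sum over $i$ and take the supremum over $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
From now on $\delta_j=\beta_j-\beta_{j-1}$. Then $|\delta_j|\le B/L$, and by convexity of $\psi$,
\begin{equation}\label{eq:w}
\log w_j=\delta_j\e+\psi(\beta_j)-\psi(\beta_{j-1})\ \ge\ \delta_j\big(\e-\Pi_{j-1}(\e)\big).
\end{equation}
Recall that $\psi''(b)=\Var_{\pi_b}(\e)$. If $x\ge1$ and $x|\delta_j|\le\omega$, Taylor's formula at $\beta_{j-1}$ gives
\begin{equation}\label{eq:mgf}
\begin{split}
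\log\Pi_{j-1}(w_j^x)&=\psi(\beta_{j-1}-x\delta_j)-\psi(\beta_{j-1})+x\big(\psi(\beta_j)-\psi(\beta_{j-1})\big)\\
&\le\tfrac12\sigma^2\delta_j^2(x^2+x)\le(x\sigma\delta_j)^2.
\end{split}
\end{equation}
For $x=\Gamma/\gamma\ge1$, the definition of $\Gamma$ gives $x|\delta_j|\le\omega$ and $(x\sigma\delta_j)^2\le\Gamma/2$. So H\ref{H1} holds with $d_j=d\eqdef\gamma/\Gamma$ and $\kappa=e^{\Gamma/2}$. Also $(\sigma\delta_j)^2\le1/2$ and $1+\chi_j^2=\Pi_{j-1}(w_j)$, so the choice $x=1$ gives
\begin{equation}\label{eq:chi}
\chi_j\le\sqrt2\,\sigma|\delta_j|.
\end{equation}

Let $n=kL$ and $i=n-\ell$. We have $\sum_{j=i+1}^n\tau_{i,j}=(1-\tau_{i,n})/d$, and
\[
1-\tau_{i,n}\ge\frac{d\ell}{1+d\ell}\ge\frac12\min(d\ell,1).
\]
Therefore (\ref{eq:term}) implies
\begin{equation}\label{eq:term2}
|T_{n-\ell}|\le\sqrt2\,\chi_{n-\ell}\,e^{-\Gamma(1-\tau_{i,n})/2}\le\sqrt2\,\chi_{n-\ell}\max\big(e^{-\gamma\ell/4},e^{-\Gamma/4}\big).
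\end{equation}
As $\gamma n\ge\Gamma$, we get $|T_0|\le\sqrt2\chi_0e^{-\Gamma/4}$. For the other terms, bound the maximum by the sum and use (\ref{eq:chi}). Since $\sum_{j\le n}|\delta_j|\le2k$, the part containing $e^{-\Gamma/4}$ is at most $4k\sigma e^{-\Gamma/4}$. By (\ref{eq:flat}), $|\delta_{n-\ell}|\le B(\ell+1)^{m-1}L^{-m}$ for $0\le\ell<n$. So the remaining part is at most
\[
\frac{2\sigma B}{L^m}\sum_{\ell\ge0}(\ell+1)^{m-1}e^{-\gamma\ell/4}\le\frac{2\sigma B\,(m-1)!}{L^m(1-e^{-\gamma/4})^m}.
\]
Finally, $1-e^{-\gamma/4}\ge\gamma/5$ for $\gamma\le1$.
\end{proof}

\section{Proof of Theorems \ref{thm:threshold} and \ref{thm:gauss}}\label{sec:pf:lower}
All the long run lower bounds come from one construction. A reversible kernel with $\rho_j\approx\varrho$ can send a small set entirely into another set whose measure is larger by a factor $\varrho^{-2}$. The next change of temperature shrinks the measure of the new set, if that set lies where $w_{j+1}$ is large. When shrinking wins over a full cycle, the chain can be led through ever smaller sets. Below, $\equiv$ denotes congruence modulo $L$.

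\begin{lemma}\label{lem:trap}
Let $1\le i\le L$ and $h\ge0$ be integers, let $\alpha\in(0,1)$ and $\eta\in(0,1/4]$, and let $\varrho_n\in(0,1)$ be $L$-periodic. Suppose that positive numbers $(z_n)_{n\ge i}$, $(W_n)_{n>i}$ and $(q_n)_{n>i}$ satisfy:
\begin{enumerate}[(i)]
\item $\sum_{n\ge i}z_n/\Pi_n(w_{n+1}\ge W_{n+1})\le\eta$;
\item $q_n\le1$, with equality for $n>i+hL$;
\item $q_nx_n\le\alpha$ and $q_n^2x_n\le\varrho_n^2$, where $x_n\eqdef z_{n-1}/(W_nz_n)$.
\end{enumerate}
Put $Q=(1-\alpha)z_i\prod_{n>i}q_n$. Then there are $L$-periodic, $\Pi_j$-reversible kernels $M_j$ with $\rho_j\le\varrho_j+2\eta$ such that, for every initial distribution,
\[
\|\nu^{(kL)}-\Pi\|_\tv\ge2\Big(1-\eta-(1-Q)^{\lfloor k/(h+1)\rfloor}\Big),\qquad k\ge1,
\]
and $\|\nu^{(kL)}-\Pi\|_\tv\to2$ as $k\to\infty$.
\end{lemma}
\begin{proof}
\emph{The sets.} Let $\mu_n$ be $\Pi_n$ conditioned on $\{w_{n+1}\ge W_{n+1}\}$, and let $\eta_n$ be the $n$-th term of the sum in (i). We use Lyapunov's convexity theorem (\cite{rudin}, Theorem 5.5) in this form: given finitely many finite atomless measures and $t\in[0,1]$, some set carries the fraction $t$ of the mass of each. It lets us choose sets $D_n$ inductively with
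\[
\mu_n(D_n)=2\eta_n,\qquad\mu_l(D_l\cap D_n)=2\eta_n\,\mu_l(D_l)\quad(i\le l<n).
\]
The sets $D_n\setminus\bigcup_{l>n}D_l$ are disjoint, and the $n$-th has $\mu_n$-measure at least $2\eta_n(1-2\eta)\ge\eta_n$. Shrinking them, we obtain disjoint sets $A_n\subseteq\{w_{n+1}\ge W_{n+1}\}$ with $\Pi_n(A_n)=z_n$. For $n>i$,
\[
y_n\eqdef\Pi_n(A_{n-1})\le z_{n-1}/W_n=x_nz_n.
\]

\emph{The kernels.} Define
\[
S_j(\theta,\theta')=\sum_{n>i,\ n\equiv j}\frac{q_n}{z_n}\Big(\mathbf 1_{A_{n-1}}(\theta)\mathbf 1_{A_n}(\theta')+\mathbf 1_{A_n}(\theta)\mathbf 1_{A_{n-1}}(\theta')\Big).
\]
As $L\ge2$, no set occurs for two values of $n$ in this sum. For these $n$, the function $s_j(\theta)=\int S_j(\theta,\theta')\Pi_j(\mathrm d\theta')$ equals $q_n$ on $A_{n-1}$ and $q_ny_n/z_n\le\alpha$ on $A_n$. It vanishes elsewhere. Hence $0\le s_j\le1$ and $\Pi_j(s_j)=2\sum q_ny_n\le2\eta$. So
\[
M_j(\theta,\mathrm d\theta')=\left[S_j(\theta,\theta')+\frac{(1-s_j(\theta))(1-s_j(\theta'))}{1-\Pi_j(s_j)}\right]\Pi_j(\mathrm d\theta')
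\]
is a $\Pi_j$-reversible Markov kernel.

The integral operator with kernel $S_j$ is an orthogonal sum of rank two blocks, with norms $q_n\sqrt{y_n/z_n}\le\varrho_j$. If $\Pi_j(f)=0$ and $\Pi_j(f^2)=1$, it follows that
\[
|\Pi_j(fM_jf)|\le\varrho_j+\frac{\sd_j(s_j)^2}{1-\Pi_j(s_j)}\le\varrho_j+\Pi_j(s_j).
\]
Since $M_j$ is self-adjoint, $\rho_j\le\varrho_j+2\eta$.

\emph{The escape.} Say that the chain is \emph{on track} at time $t$ if $\theta^{(t)}\in A_n$ for some $n\equiv t$, and \emph{captured} if in addition $n\ge i+hL$. A chain on track in $A_n$ moves to $A_{n+1}$ with probability at least $q_{n+1}$. By (ii), a captured chain stays captured, and its index $n$ increases by one at each step.

Let $t\equiv i-1$. If the chain is not on track at time $t$, then $s_i(\theta^{(t)})\le\alpha$. Since $s_i=0$ on $A_i$, it then moves to $A_i$ with probability at least $(1-\alpha)z_i$. Whether or not it is on track at time $t$, the chain is thus captured at time $t+1+hL$ with conditional probability at least $Q$. Apply this at the times $t=i-1+l(h+1)L$, $l\ge0$. The probability of not being captured at time $kL$ is then at most $(1-Q)^{\lfloor k/(h+1)\rfloor}$.

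A chain captured at time $kL$ lies in $\bigcup_{n\equiv0}A_n$, which has $\Pi$-measure at most $\eta$. This proves the inequality. A chain captured by time $\lfloor k/2\rfloor L$ lies at time $kL$ in $\bigcup_{n\equiv0,\,n\ge kL/2}A_n$, whose $\Pi$-measure tends to zero. This proves the limit.
\end{proof}

\begin{lemma}\label{lem:periodic}
Let $W_j>0$ and $\varrho_j\in(0,1)$ be $L$-periodic. Suppose that, for some $\lambda>0$,
\[
\prod_{j=1}^L\varrho_j^2W_j\ge e^{\lambda L},\qquad\mathsf m\eqdef\min_j\Pi_{j-1}(w_j\ge W_j)>0.
\]
Then for every $\eta\in(0,1/4]$ the conclusion of Lemma \ref{lem:trap} holds with $h=0$ and $Q=(1-\max_j\varrho_j^2)(1-e^{-\lambda})\eta\,\mathsf m$.
\end{lemma}
\begin{proof}
Let $U_n=\sum_{j=1}^n(\log(\varrho_j^2W_j)-\lambda)$. Since $U_{n+L}\ge U_n$, the minimum of $U_n$ over $n\ge1$ is attained at some $i\le L$. Take
\[
z_n=(1-e^{-\lambda})\eta\,\mathsf m\;e^{U_i-U_n-\lambda(n-i)},\qquad q_n=1,\qquad\alpha=\max_j\varrho_j^2.
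\]
Then $\sum_{n\ge i}z_n\le\eta\,\mathsf m$ and $x_n=\varrho_n^2$, so (i)--(iii) hold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Over one cycle, the positive parts and the negative parts of the $\delta_j$ each sum to $1-\ub$. The identity in (\ref{eq:w}) therefore gives $\prod_{j=1}^L\|w_j\|_\infty=V^2$, with essential suprema, also when $V=\infty$.

(a) Let $P=M_1\cdots M_L$. From $\Pi_{j-1}\le\|w_j\|_\infty\Pi_j$ we get $\sd_{j-1}(M_jf)\le\|w_j\|_\infty^{1/2}\rho_j\,\sd_j(f)$, hence $\sd_0(Pf)\le R\,\sd_0(f)$. We also get $\Pi P\le V^2\Pi$, so the density of $\Pi P$ with respect to $\Pi$ has standard deviation at most $V$. By the Cauchy--Schwarz inequality,
\[
\|\Pi P^{k+1}-\Pi P^k\|_\tv\le VR^k,\qquad\|\nu^{(0)}P^k-\Pi P^k\|_\tv\le\chi_0R^k.
\]
The claim follows with $\Pi_\infty=\lim_k\Pi P^k$.

(b) Choose $0<\varrho_j<\bar\rho_j$ and $0<W_j<\|w_j\|_\infty$ with $\prod_j\varrho_j^2W_j>1$. Then $\mathsf m>0$. Apply Lemma \ref{lem:periodic} with $\lambda$ small and $2\eta\le\min_j(\bar\rho_j-\varrho_j)$.
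\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Here $\e(\theta)=|\theta|^2/2$, and $c$ denotes positive universal constants. Put $t=5\gamma L/(1-\ub)$. We apply Lemma \ref{lem:periodic} with
\[
\varrho_j=e^{-2\gamma},\qquad W_j=e^{t\max(\delta_j,0)},\qquad\lambda=\gamma,\qquad\eta=\gamma/20.
\]
Then $\prod_j\varrho_j^2W_j=e^{\gamma L}$, $\varrho_j+2\eta\le e^{-\gamma}$, and $Q\ge c\gamma^3\mathsf m$. For $k\ge2/Q$ the error is at least $2(1-1/20-e^{-2})>1$. It remains to bound $\mathsf m$ from below.

Under $\pi_b$, the variable $b\e$ has the law of a Gamma variable $Y$ with shape $a=p/2$ and unit scale. By (\ref{eq:w}), and since $\beta_j\le1$,
\[
\mathsf m\ge\min\{\mathbb P(Y\le a),\ \mathbb P(Y\ge a+t)\}.
\]
The first probability is positive for each $p$ and tends to $1/2$, so it is at least $c$. For the second, let $f_Y$ be the density of $Y$ and let $H(y)=\min(y,y^2/a)$. Stirling's formula gives $f_Y(a)\ge c/\sqrt a$. For $y\ge0$, using $a\ge1/2$,
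\[
\log\frac{f_Y(a)}{f_Y(a+y)}=y-(a-1)\log\Big(1+\frac ya\Big)\le H(y)+\frac ya\le3H(y)+1.
\]
For $y\in[t,t+\sqrt a]$ we have $H(y)\le4H(t)+4$. Integrating over this interval gives $\mathbb P(Y\ge a+t)\ge ce^{-12H(t)}$. Since $H(t)$ is at most a constant depending on $\ub$ times $\min\{\gamma L,(\gamma L)^2/p\}$, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:exponent}}\label{sec:pf:exp}
Adding a constant, we may assume $\e\ge0$. Then $Z$ is nonincreasing. By H\ref{H3} it is finite on $(b_*,\infty)$. So H\ref{H2} holds, and $|\psi(\beta_j)-\psi(\beta_{j-1})|\le C_0/L$ for a constant $C_0$. Since $L$ is even, $\beta$ is monotone between grid points. Writing $\delta_j^+=\max(\delta_j,0)$, we thus have
\begin{equation}\label{eq:G}
e^{G_b(j/L)-G_b((j-1)/L)}=1+\frac{\delta_j^+}{\beta_{j-1}-b}.
\end{equation}

\subsection{The upper bound}
Choose first a large integer $N$, and then a small $\epsilon\in(0,1)$, so that $b\eqdef b_*+\epsilon<\ub$ and, for all $s$,
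\begin{equation}\label{eq:trunc}
\int_s^{s+N}r(t)\,\phi\Big((1-\epsilon)e^{G_b(s)-G_b(t)-\epsilon(t-s)}\Big)\mathrm dt\ge I-\zeta/2.
\end{equation}
This is possible because the integral is periodic in $s$ and jointly continuous in $(s,\epsilon)$, and the tails in (\ref{eq:I}) are uniformly small. Define
\[
1+d_j=e^{\epsilon/L}\Big(1+\frac{\delta_j^+}{\beta_{j-1}-b}\Big).
\]
For large $L$, all $d_j\le\epsilon$. If $\delta_j>0$, then $w_j^{1/d_j}\le e^{(\beta_{j-1}-b)\e}$, whose $\Pi_{j-1}$-mean is at most $Z(b)/Z(1)$. If $\delta_j\le0$, then $w_j^{1/d_j}\le e^{C_0/\epsilon}$. So H\ref{H1} holds with $\kappa$ independent of $L$.

Consider (\ref{eq:tele}) with $n=kL$. For $i\ge1$,
\[
T_i=\iint w_i(x)\big(M_ig_i(x)-M_ig_i(y)\big)\,\Pi_i(\mathrm dx)\Pi_i(\mathrm dy).
\]
Since $1/\epsilon\le1+1/d_i$, the norm of $w_i$ in $L^{1/\epsilon}(\Pi_i)$ is at most $\kappa$. H\"older's inequality, Lemma \ref{lem:norms} and (\ref{eq:chain}) with $u=1-\epsilon$ give
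\[
|T_i|\le\kappa\,|g_i|_{1-\epsilon,i}\le2\kappa^3\exp\Big(-\sum_{j=i+1}^nr(j/L)\,\phi\big((1-\epsilon)\tau_{i,j}\big)\Big).
\]
Suppose that $i\le n-NL$. By (\ref{eq:G}), the first $NL$ terms of this sum equal $L$ times a Riemann sum for (\ref{eq:trunc}) with $s=i/L$. These Riemann sums converge uniformly in $s$. Hence, for large $L$,
\[
\sum_{1\le i\le n-NL}|T_i|\le2\kappa^3kL\,e^{-(I-\zeta/2)L+o(L)}\le ke^{-(I-\zeta)L}.
\]
To the remaining terms we apply (\ref{eq:term2}) with $\gamma=\min(1,\min r)$. Apart from $T_0$, they come from at most $N$ cycles. Their sum is therefore at most the right side of (\ref{eq:explicit}) with $N$ in place of $k$, which is at most $C(1+\chi_0)L^{-m}$. This proves (a).

\subsection{The lower bound}
Fix a small $\epsilon>0$. Now put $b=b_*-2\epsilon$, $\tilde r=r+2\epsilon$, $G=G_b$ and $\tilde I=I(b,\tilde r)$. We construct data for Lemma \ref{lem:trap}.

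\emph{Step 1: the starting time.} For $y\in\rset$ let
\[
J(y)=\int_{\{t:\,G(t)>y\}}\tilde r(t)\,\phi\big(e^{y-G(t)}\big)\,\mathrm dt.
\]
This function has period $G(1)$. Since $\phi(1)=0$, $J(G(s))$ is the integral in (\ref{eq:I}) for $(b,\tilde r)$. So $J$ attains its minimum $\tilde I$ at some $y\in[0,G(1))$. Put
\[
u(t)=e^{y-G(t)},\qquad s=\max\{t:u(t)=1\},\qquad s'=\max\{t:u(t)=1/2\}.
\]
Then $s\in[1/2,1)$, and $u<1$ on $(s,\infty)$. By dominated convergence, the right derivative of $J$ at $y$ is
\[
\Phi\eqdef2\int_{s'}^\infty\tilde ru\,\mathrm dt-2\int_s^{s'}\tilde ru\,\mathrm dt.
\]
Minimality of $y$ and the definition of $\phi$ give, respectively,
\begin{equation}\label{eq:Phi}
\Phi\ge0,\qquad\tilde I=\Phi+2\int_s^{s'}\tilde r\,\mathrm dt.
\end{equation}

\emph{Step 2: the data.} Let $i=\lceil sL\rceil$, $i'=\lceil s'L\rceil$, $h=\lceil s'\rceil$ and $u_n=u(n/L)$. Set $\xi_n=2\tilde r(n/L)$ for $i<n\le i'$, and $\xi_n=-2\tilde r(n/L)$ for $n>i'$. Define $F_n$, for $n\ge i$, by
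\[
u_nF_n=L(\Phi+\epsilon)+\sum_{l=i+1}^nu_l\xi_l.
\]
The right side starts at a value of at least $\epsilon L$ and increases until $n=i'$. It then decreases to a limit, which is $\epsilon L+o(L)$ by convergence of Riemann sums. So for large $L$,
\begin{equation}\label{eq:F}
F_n\ge\frac{\epsilon L}{2u_n}\ge\frac{\epsilon L}2\,e^{G(1)\lfloor(n-i)/L\rfloor},\qquad n\ge i.
\end{equation}
Take $\alpha=e^{-\epsilon/2}$, $\varrho_n=e^{-r(n/L)-\epsilon}$, and
\[
z_n=e^{-F_n},\qquad\log W_n=\frac{\delta_n^+F_{n-1}}{\beta_{n-1}-b}-\frac{C_0}L,\qquad
q_n=\begin{cases}e^{-\xi_n-\epsilon},&i<n\le i',\\1,&n>i'.\end{cases}
\]

\emph{Step 3: the hypotheses.} Condition (ii) of Lemma \ref{lem:trap} is clear. By (\ref{eq:G}),
\[
\log x_n=F_n-\frac{u_{n-1}}{u_n}F_{n-1}+\frac{C_0}L=\xi_n+\frac{C_0}L.
\]
Let $L\ge2C_0/\epsilon$. For $n\le i'$ we get $q_nx_n\le\alpha$ and $q_n^2x_n\le q_n\le\varrho_n^2$. For $n>i'$ we get $x_n\le\varrho_n^2\le\alpha$. This is (iii).

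For (i), let $c=\epsilon/(1-b)\in(0,1)$. We claim that for large $L$ and all $n\ge i$,
\begin{equation}\label{eq:room}
\Pi_n(w_{n+1}\ge W_{n+1})\ge e^{-(1-c)F_n}.
\end{equation}
We have $\Pi_n\ge(Z(1)/Z(\ub))\,e^{(1-\beta_n)\e}\,\Pi$. With H\ref{H3}, this gives
\[
\Pi_n(\e>t)\ge e^{-(\beta_n-b-\epsilon)t}
\]
for all large $t$, uniformly in $n$ and $L$. If $\delta_{n+1}>0$, the identity in (\ref{eq:w}) shows that the event in (\ref{eq:room}) contains $\{\e>F_n/(\beta_n-b)\}$. This level is large by (\ref{eq:F}), and (\ref{eq:room}) follows. If $\delta_{n+1}\le0$, the event contains $\{\e\le\Pi(\e)\}$, by the inequality in (\ref{eq:w}) and because $\Pi(\e)\le\Pi_n(\e)$. The $\Pi_n$-probability of this set is bounded below by a positive constant, so (\ref{eq:room}) again follows from (\ref{eq:F}).

Thus (i) holds with $\eta=\sum_{n\ge i}e^{-cF_n}$. By (\ref{eq:F}), $\eta\to0$ as $L\to\infty$. In particular $\eta\le1/4$ and $\varrho_j+2\eta\le e^{-r(j/L)}$ for large $L$.

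\emph{Step 4: the probability of capture.} Since $u_i\to1$, (\ref{eq:Phi}) gives
\[
-\log Q=F_i+\sum_{n=i+1}^{i'}(\xi_n+\epsilon)+O(1)=L\big(\tilde I+\epsilon(1+s'-s)\big)+o(L).
\]
Moreover $s'-s\le\tilde I/(2\min r)$ by (\ref{eq:Phi}), and $\tilde I\to I$ as $\epsilon\to0$. We can therefore fix $\epsilon$ so that $Q\ge e^{-(I+\zeta/2)L}$ for large $L$. As $h$ does not depend on $L$, Lemma \ref{lem:trap} gives (b). \qed

\appendix
\section{PROOF OF PROPOSITION \ref{prop:const}}\label{app:const}
Let $n=kL$ with $L$ large. By (\ref{eq:mgf}), H\ref{H1} holds with $d_j=B/(\omega L)$ and $\kappa=e^{\sigma^2\omega^2}$. Then $\tau_{i,j}\ge\tau_*\eqdef e^{-kB/\omega}$ for $i\le j\le n$. Apply Theorem \ref{thm:main}, replacing each $\rho_j$, $j\ge1$, by $\rho$. The coefficient of $\chi_{n-\ell}$ is at most $\sqrt2\kappa\rho^{\tau_*\ell}$, and for fixed $\ell$ it tends to $\rho^{\ell+1}$. In particular, the term containing $\chi_0$ is exponentially small in $L$.

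By (\ref{eq:chi}), $L^m\chi_{n-\ell}\le\sqrt2\sigma B(\ell+1)^{m-1}$ for $\ell<n$. By the identity in (\ref{eq:mgf}), $\log(1+\chi_j^2)$ is the second difference of $\psi$ at $\beta_{j-1}$ with step $\delta_j$. So for fixed $\ell$,
\[
L^m\chi_{n-\ell}\to a\big((\ell+1)^m-\ell^m\big)\sqrt{\Var_\Pi(\e)}.
\]
The upper bound follows by dominated convergence, since
\[
\sum_{\ell\ge0}\big((\ell+1)^m-\ell^m\big)\rho^{\ell+1}=(1-\rho)\sum_{\ell\ge1}\ell^m\rho^\ell.
\]

Under H\ref{H2}, the map $b\mapsto\pi_b$ is continuously differentiable in total variation on $[\ub,1]$. Its derivative is $-(\e-\pi_b(\e))\pi_b$, which has norm at most $\sigma$. Hence $L^m(\Pi_{n-\ell}-\Pi)$ has norm at most $\sigma B\ell^m$, and for fixed $\ell$ it converges in norm to $a\ell^m(\e-\Pi(\e))\Pi$. Dominated convergence in (\ref{eq:lazylaw}) gives the limit for the kernels (\ref{eq:lazy}). \qed

\end{document}
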